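# Structure identifiability of stochastic differential equations under arbitrary sensor noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series are often recorded by sensors that smooth the signal and add errors with dynamics of their own. Wang, Jennings and Gong (2024) showed that the graph of a latent stochastic differential equation (SDE) is identifiable when the errors are independent over time and have a known law. We remove both requirements. For Lipschitz coefficients, diagonal diffusion and a bounded initial state, every edge between distinct variables is identifiable when each sensor adds its own arbitrary, unknown noise process. Each sensor may also apply an unknown linear filter of known order. No genericity, acyclicity or non-Gaussianity is needed. For constant diffusion, the initial law may have any tails of order lighter than Gaussian, and the conclusion fails for Gaussian tails. We also construct a strongly consistent graph estimator that never models the noise.

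## 1 Introduction

Structure learning asks which variables of a system drive which others. When the system evolves randomly in continuous time, the answer is a graph recording the arguments of the drift and diffusion of an SDE. The SCOTCH method of Wang, Jennings and Gong (2024), henceforth WJG, learns this graph from noisy measurements. Their Theorem 4.2 states that different graphs yield different observational laws once the observation times fill an interval.

Their proof, however, cancels one noise density from two competing models, which restricts it in two ways: (i) the noise law must be known, and (ii) errors at different times must be independent. Real sensors drift, respond with a lag and are seldom calibrated. Such distortions can create spurious Granger causality (Anderson et al., 2019). An unrestricted error process can even resemble a diffusion, so that averaging nearby measurements does not remove it.

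We show that the graph survives these distortions, even though the coefficients need not. Our contributions are as follows.

1. Under the Lipschitz and diagonal diffusion assumptions of WJG, with a bounded initial state, we identify all edges between distinct variables under unknown filters and arbitrary sensor noise (Theorem 4.1). Drift edges and diffusion edges are identified separately.
2. For constant diffusion, we find the sharp tail exponent of the initial law for this conclusion (Theorem 4.2). Explicit examples show what fails without our hypotheses on the sensors and on diagonality (Section 6).
3. We give an estimator that recovers the edges almost surely from repeated time series (Theorem 4.4).

## 2 Preliminaries

We write $Z_{t,d}$ for coordinate $d$ of $Z_t\in\mathbb R^D$, and $e_d$ for the $d$th basis vector. Bars denote the objects of a second model.

**Itô diffusion.** We consider

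$$dZ_t=f(Z_t)\,dt+\operatorname{diag}(g(Z_t))\,dW_t,\qquad Z_0\sim\mu,\tag{1}$$

on $[0,T]$, where $f,g:\mathbb R^D\to\mathbb R^D$ and $W$ is a Brownian motion independent of $Z_0$. We put $a_d=g_d^2$.

**Signature graph.** A function *depends on $x_i$* if it is non-constant on some line parallel to $e_i$. There is a *drift edge* $i\to j$ if $f_j$ depends on $x_i$, and a *diffusion edge* if $g_j$ does. Their union is the signature graph $G$ of WJG. Cycles are allowed.

**Cumulants.** Joint cumulants are multilinear and add over independent summands. They are polynomials in the joint moments, and conversely.

## 3 Latent SDEs with unknown sensors

Let $\mathcal T\subset[0,T]$ be a countable dense set of observation times. Here $T>0$ may be arbitrarily small. We observe

$$X_{t,d}=(S_dZ_{\cdot,d})(t)+\epsilon_{t,d},\qquad S_dz=J^{n_d}(\gamma_dz+k_d*z),\qquad t\in\mathcal T,\tag{2}$$

where $Jz(t)=\int_0^tz(r)\,dr$, $(k*z)(t)=\int_0^tk(t-r)z(r)\,dr$, and $\epsilon$ is independent of $Z$.

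The gain $\gamma_d\ne0$ and the Lipschitz kernel $k_d$ are unknown. The integer $n_d\ge0$, the *order* of the sensor, is known. The class includes convolution with any smooth response whose first nonzero derivative at $0$ has order $n_d-1$. WJG study $S_d=\mathrm{Id}$.

**Assumption 1 (Global Lipschitz).** The functions $f$ and $g$ are globally Lipschitz.

**Assumption 2 (Diagonal diffusion).** The diffusion is diagonal, as in (1), and no $g_d$ vanishes at any point.

**Assumption 3 (No noise source shared by $i$ and $j$).** In law, $\epsilon$ is a sum of two independent processes, one with coordinate $i$ identically zero and one with coordinate $j$ identically zero.

The first two assumptions are those of WJG, with their nonzero diagonal read entrywise. They allow $g$ to be unbounded, or to approach zero at infinity. The third holds for every pair when the processes $\epsilon_{\cdot,1},\dots,\epsilon_{\cdot,D}$ are independent. It places no condition on their moments, characteristic functions, regularity or dependence over time.

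## 4 Theoretical considerations

We first ask what the law of $X$ determines, and then whether it can be learned from samples. All proofs are in Appendix A.

### 4.1 Structure identifiability

Call two models *observationally equivalent* if $X$ and $\bar X$ have the same finite-dimensional distributions on $\mathcal T$. Their coefficients, initial laws, gains, kernels and noise laws may all differ.

**Theorem 4.1 (Identifiability under arbitrary sensor noise).** *Let $i\ne j$. Take two observationally equivalent models (1)–(2) with the same sensor orders, both satisfying Assumptions 1–3. Suppose $\mu$ and $\bar\mu$ have compact support. Then $f_j$ depends on $x_i$ if and only if $\bar f_j$ does, and $g_j$ depends on $x_i$ if and only if $\bar g_j$ does.*

*In particular, if the sensors have independent noise processes, $G$ and $\bar G$ agree apart from self-loops.*

The theorem includes edges that act only far from the initial state. To reach them, we reweight the process so that it moves quickly to a new starting point, while preserving the cumulants that the noise cannot affect.

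Compact support covers the deterministic start in Theorem 4.1 of WJG. For constant diffusion it can be relaxed.

**Theorem 4.2 (Sharp tail exponent).** *If $g$ and $\bar g$ are constant, Theorem 4.1 remains true when compact support is replaced, for both initial laws, by*

$$\log\int e^{\lambda|x|}\,\mu(dx)=O(\lambda^\rho)\quad(\lambda\to\infty)\qquad\text{for some }\rho<2.$$

*It is false with $\rho=2$.*

Self-loops are not identifiable in this generality (Example 1). They become so when the noise is independent and identically distributed over time. We record this routine complement because it contains the continuous-time identifiability statements of WJG.

**Proposition 4.3 (White noise of unknown law).** *Suppose two observationally equivalent models satisfy Assumptions 1–2, have $S_d=\mathrm{Id}$, and have noise that is i.i.d. over $t\in\mathcal T$. Their noise laws and initial laws are arbitrary. Then $\bar f(\cdot+m)=f$ and $\bar a(\cdot+m)=a$ for some $m\in\mathbb R^D$. Hence $G=\bar G$.*

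### 4.2 Consistency

A single series on $[0,T]$, the setting of Theorem 4.3 of WJG, cannot reveal drift edges however densely it is sampled. Take $D=2$, $g\equiv(1,1)$, $Z_0=0$ and a common observation model. By Girsanov's theorem, the drifts $0$ and $(0,\tanh x_1)$ give mutually absolutely continuous laws of $X$. An estimator converging in probability to one graph under the first law therefore converges to the same graph under the second. We accordingly let the number of series grow.

**Theorem 4.4 (Consistency without a noise model).** *Suppose the true model satisfies Assumptions 1–3 for $i\ne j$, has a compactly supported initial law, and has $\inf_{x,d}|g_d(x)|>0$. Observe $N$ i.i.d. series at the first $I_N$ points of an enumeration of $\mathcal T$, where $I_N\to\infty$. There is an estimator, using only the data and the sensor orders, that almost surely decides both the drift edge and the diffusion edge $i\to j$ correctly for all large $N$.*

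## 5 Related work

**Continuous-time causal models.** Hansen and Sokol (2014) gave SDEs a causal interpretation. Hasan et al. (2022) identified latent SDEs under additive observation noise, and WJG adapted their argument to graphs. More recently, Wang et al. (2026) recovered the drift graph through an unknown diffeomorphism, using two diffusion regimes and noiseless observations. Wang and Qiao (2026) identified a causal influence operator under Gaussian observation noise. These works allow nonlinear mixing of coordinates, which we do not, but they do not allow arbitrary noise processes.

**Measurement error.** The use of mixed cumulants to remove independent errors goes back to Geary (1942). Anderson and Deistler (1984) studied the ambiguities of stationary linear systems with errors in variables, and Example 2 is of their kind.

The closest general result is that of Gassiat, Le Corff and Lehéricy (2022). Under a dependence condition, they recover a multivariate signal up to translation when the noise has independent components of unknown law. We borrow their cancellation identity, the form of their contrast and their tail class. Their theorem requires the *whole signal* to have tail exponent $\rho<2$, which already fails for Brownian motion. Its conclusion also fails here, by Example 1.

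Our reweighting draws on the exponential tilting of large deviation theory (Dembo and Zeitouni, 1998). The estimator follows the idea of Dembo and Peres (1994) of exhausting hypotheses by closed sets. To our knowledge, Theorems 4.1, 4.2 and 4.4 are new.

## 6 Examples

All examples have $D=2$ and, unless stated otherwise, $Z_0=0$ and $S_d=\mathrm{Id}$. We use two facts.

First, suppose two centred Gaussian signals $SZ$ and $\bar S\bar Z$ have the same cross-covariance between their coordinates. Give each sensor, as its noise, an independent copy of the corresponding coordinate of the other signal. Then Assumption 3 holds and the models are observationally equivalent.

Second, for drift $Mx$ and constant diffusion covariance $\Sigma$ with $M\Sigma$ symmetric,

$$\operatorname{Cov}(Z_s,Z_t)=\int_0^{s\wedge t}e^{(s+t-2r)M}\Sigma\,dr.$$

**Example 1 (Self-loops and coefficients).** Take

$$M=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\Sigma=I,\qquad\bar M=\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix},\quad\bar\Sigma=\frac54I.$$

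Since $M^2=\bar M^2=I$, both $e^{tM}\Sigma$ and $e^{t\bar M}\bar\Sigma$ have off-diagonal entries $\sinh t$. Only the second model has self-loops.

**Example 2 (Gaussian initial laws).** Take $\Sigma=\bar\Sigma=I$ and

$$M=\begin{pmatrix}-1&0\\2&-1\end{pmatrix},\qquad\bar M=\begin{pmatrix}0&-1\\1&-2\end{pmatrix}.$$

Start from the stationary Gaussian laws, whose covariances are $C=\frac12\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$ and $\bar C=\frac12\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$. In each model the covariance at lag $t\ge0$ is $e^{-t}(I+t(M+I))C$, with off-diagonal entries $e^{-t}/2$ and $e^{-t}(t+1/2)$. Only the second model has the edge $2\to1$.

**Example 3 (Non-diagonal diffusion).** Take $f(x)=(x_1,x_1)$ and $\Sigma=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Then $M\Sigma$ is symmetric, so the cross-covariance is symmetric in its two times. Swapping the coordinates preserves it and turns $1\to2$ into $2\to1$.

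**Example 4 (Unknown orders).** Take $f(x)=(0,x_1)$, $\Sigma=I$, $S_1=J$ and $S_2=\mathrm{Id}$. The signal is $(JW_1,\,JW_1+W_2)$. Its cross-covariance is again symmetric, so swapping the coordinates reverses the edge undetectably.

**Example 5 (Shared noise).** Without Assumption 3, any two SDEs can be made observationally equivalent by using an independent copy of each as the noise of the other.

## 7 Conclusion

For a diagonal SDE with a bounded initial state, edges between distinct variables are identifiable without a model of the sensor noise. Three limitations remain. The proof uses dense observations near the starting time and rare excursions, so it gives no sample complexity. The estimator is not computationally efficient. Finally, we do not know whether Theorem 4.2 extends to state-dependent diffusion.

## A Identifiability under arbitrary sensor noise

### A.1 Definitions and basic estimates

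Fix $i\ne j$. Replacing $Z_{\cdot,d}$ by $\gamma_dZ_{\cdot,d}$ and $k_d$ by $k_d/\gamma_d$ preserves the assumptions and the edges. When comparing two models we therefore take all gains to be $1$.

Define $Y_{\cdot,d}=Z_{\cdot,d}+k_d*Z_{\cdot,d}$ and $b_d(x)=f_d(x)+k_d(0)x_d$. Then

$$dY_{t,d}=\beta_{t,d}\,dt+g_d(Z_t)\,dW_{t,d},\qquad\beta_{t,d}=b_d(Z_t)+(k_d'*Z_{\cdot,d})(t).\tag{3}$$

The function $b_j$ depends on $x_i$ exactly when $f_j$ does. Since $g_j$ has constant sign, the same holds for $a_j$ and $g_j$.

We use the following standard consequences of Assumption 1 (Kunita, 1990). The solution $Z^x$ started at $x$ is Markov. For every $p<\infty$, $\mathbb E\sup_t|Z^x_t|^p\le C_p(1+|x|)^p$, and $(t,x)\mapsto Z^x_t$ is continuous into $L^p$.

**Definition 1 (Matched initial laws).** A cumulant $\operatorname{cum}(Y_{t_1,d_1},\dots,Y_{t_n,d_n})$ is *mixed* if both $i$ and $j$ occur among the $d_l$. We write $\mu\approx\bar\mu$ if $Y$ started from $\mu$ and $\bar Y$ started from $\bar\mu$ have the same mixed cumulants. For point masses we write $x\approx\bar x$.

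By continuity, it suffices to check positive times, and $\approx$ is preserved by weak limits of laws on a fixed compact set.

**Lemma A.1 (Short-time estimates).** *Let $Z$ start at $x$ in a compact set $K$. Let $\tau$ be its exit time from the unit ball about $x$, on which $\alpha\le a_d\le\Lambda$ for all $d$. There are $C,c>0$, depending only on $K$ and the model, such that for small $h$:*

1. *$\|1+|Z_t|^2\|_{L^n}\le C$ for $t\le h$ and integers $1\le n\le4/h$.*
2. *$\mathbb Ee^{p\cdot(Z_{h\wedge\tau}-x)}\le e^{\Lambda|p|^2h/2+C|p|h}$ for all $p\in\mathbb R^D$, and $\mathbb P(\tau\le h)\le Ce^{-c/h}$.*
3. *$\mathbb E[e^{p\cdot(Z_h-x)};\tau>h]\ge\frac12e^{\alpha|p|^2h/2-C|p|h}$ whenever $|p|h\le c$.*

*Proof.* The generator applied to $(1+|z|^2)^n$ is at most $Cn^2(1+|z|^2)^n$. Gronwall's inequality gives part 1.

Let $\mathcal E$ be the stochastic exponential of $\sum_dp_d\int_0^{\cdot\wedge\tau}g_d(Z)\,dW_d$ at time $h$. It has mean one, and

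$$e^{p\cdot(Z_{h\wedge\tau}-x)}=\mathcal E\exp\int_0^{h\wedge\tau}\Big(p\cdot f+\tfrac12\sum_dp_d^2a_d\Big)(Z_r)\,dr.$$

This gives the first bound in part 2. On $\{\tau\le h\}$, some coordinate of $Z_{h\wedge\tau}-x$ has modulus at least $D^{-1/2}$, so Chernoff's inequality gives the second.

Finally, $\mathbb E\mathcal E^2\le e^{C|p|^2h}$. By Cauchy–Schwarz, $\mathbb E[\mathcal E;\tau\le h]\le1/2$ when $|p|h$ and $h$ are small. The display then gives part 3. ∎

### A.2 Removing the noise

Let $\pi_i$ set coordinate $i$ to zero, and put $\pi_{ij}=\pi_i\pi_j$. These maps act on processes and on finitely supported arrays $u=(u_{t,d})$. For the characteristic function $\varphi$ of a process at finitely many times, define near $u=0$

$$\mathcal R\varphi(u)=\frac{\varphi(u)\,\varphi(\pi_{ij}u)}{\varphi(\pi_iu)\,\varphi(\pi_ju)}.$$

**Lemma A.2 (Mixed cumulants are observable).** *Under Assumption 3, $\mathcal R\varphi_X=\mathcal R\varphi_{SZ}$ near zero. Suppose two models have the same orders and initial laws with all moments. If $\mathcal R\varphi_{SZ}=\mathcal R\varphi_{\bar S\bar Z}$ near zero for every finite subset of $\mathcal T$, then $\mu\approx\bar\mu$.*

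*Proof.* The operator $\mathcal R$ is multiplicative. It sends to $1$ any function that ignores coordinate $i$ or ignores coordinate $j$. This proves the first claim.

Up to fixed nonzero factors, the Taylor coefficients of $\log\mathcal R\varphi_{SZ}$ are the mixed cumulants of $SZ$. These therefore agree in the two models at times in $\mathcal T$, and by continuity on $[0,T]$. Differentiating $n_{d_l}$ times in each time variable $t_l$ gives the mixed cumulants of $Y$. ∎

Next, we turn equality of mixed cumulants into equality of all moments. Take independent processes $Y^1,\dots,Y^4$, where the first two are copies of $Y$ and the last two are copies of $\bar Y$. Set

$$U=Y^1+\pi_{ij}Y^2+\pi_iY^3+\pi_jY^4,\qquad\bar U=Y^3+\pi_{ij}Y^4+\pi_iY^1+\pi_jY^2.$$

**Lemma A.3 (Four copies).** *If $\mu\approx\bar\mu$, then $U$ and $\bar U$ have the same joint moments. Under any probability measure making $Y^1,\dots,Y^4$ independent with all moments, the mixed cumulants of $U$ are those of $Y^1$, and the mixed cumulants of $\bar U$ are those of $Y^3$.*

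*Proof.* A projected summand has no mixed cumulants, which proves the second claim. It also shows that the mixed cumulants of $U$ and $\bar U$ agree when $\mu\approx\bar\mu$.

A cumulant involving exactly one of $i,j$ equals, for both $U$ and $\bar U$, the sum of the corresponding cumulants of $Y$ and $\bar Y$. A cumulant involving neither equals twice that sum. ∎

**Lemma A.4 (From laws to points).** *If $\mu\approx\bar\mu$ have compact support, then $x\approx\bar x$ for some $x\in\operatorname{supp}\mu$ and $\bar x\in\operatorname{supp}\bar\mu$.*

*Proof.* Let $Q$ be a monomial in the values of a process. Since $U_0$ and $\bar U_0$ are bounded, expanding the exponential gives

$$\mathbb E[e^{v\cdot U_0}Q(U)]=\mathbb E[e^{v\cdot\bar U_0}Q(\bar U)].$$

Both weights factor over the four copies. Lemma A.3 therefore gives $\mu_v\approx\bar\mu_v$, where $\mu_v(dx)\propto e^{v\cdot x}\mu(dx)$.

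The support functions of the two supports are convex, so they are both differentiable at almost every $v$. For such a $v$, the function $x\mapsto v\cdot x$ has a unique maximiser on each support. As $\lambda\to\infty$, the laws $\mu_{\lambda v}$ and $\bar\mu_{\lambda v}$ converge to the corresponding point masses. ∎

### A.3 Moving the initial state

We now move a matched pair in a chosen direction. Because $Z$ may lack exponential moments, we approximate the exponential weight by a polynomial. We also penalise the total diffusivities $A=\sum_da_d$ and $\bar A=\sum_d\bar a_d$. This will stop the barred state from escaping to infinity over repeated moves.

**Lemma A.5 (One step).** *Fix $\eta>0$ and a compact set $K$. There is $s_0>0$ with the following property. Let $x\approx\bar x$ lie in $K$, let $|v|=1$, and let $0<s\le s_0$. Suppose that:*

- *on the closed unit ball about $x$, we have $0<\alpha\le a_d\le\Lambda$ for all $d$, and $A$ is $\ell$-Lipschitz, where $D\Lambda\eta^2\ell^2\le\alpha/16$;*
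- *on the closed unit ball about $\bar x$, we have $\bar a_d\le\bar\Lambda$ for all $d$.*

*Then there are $\zeta,\bar\zeta$ with $x+\zeta\approx\bar x+\bar\zeta$ and*

$$v\cdot\zeta\ge\frac{\alpha s}{16}+\frac{|\zeta|^2}{4\Lambda s},\tag{4}$$

$$v\cdot\bar\zeta-\eta\big(\bar A(\bar x+\bar\zeta)-\bar A(\bar x)\big)\ge\frac{|\bar\zeta|^2}{2\bar\Lambda s}.\tag{5}$$

*Proof.* **Step 1: a weight determined by moments.** Form $U$ and $\bar U$ from the starting points $x,\bar x$. Let $\Gamma_t$ be the time derivative of the total quadratic variation $\sum_d[U_{\cdot,d}]_t$. By (3) and independence, $\Gamma_t$ is the sum of the values $a_d$ or $\bar a_d$ at time $t$, over the four copies and the coordinates each retains in $U$.

Sums of squared increments converge to the quadratic variation in every $L^p$, and its difference quotients converge to $\Gamma_t$ in every $L^p$. So $\Gamma_t$ is an iterated $L^p$ limit of polynomials in $U$. The same polynomials in $\bar U$ give its counterpart $\bar\Gamma_t$. Put

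$$L=v\cdot(U_h-U_0)-\eta(\Gamma_h-\Gamma_0),$$

and define $\bar L$ likewise. By Lemma A.3, for every $n\ge0$ and every monomial $Q$ at fixed positive times,

$$\mathbb E[L^nQ(U)]=\mathbb E[\bar L^nQ(\bar U)].\tag{6}$$

**Step 2: truncation.** Let $\Omega_h$ be the event that none of the four latent processes leaves the unit ball about its start by time $h$. Lemma A.1 gives $\mathbb P(\Omega_h^c)\le Ce^{-c/h}$. It also gives $C_1$, depending only on $K$, $\eta$ and the models, such that $|L|\le C_1$ on $\Omega_h$ and $\|L\|_{L^n}\le C_1$ for integers $n\le4/h$.

Let $q_h(z)=\sum_{n\le1/h}z^n/n!$. On $\Omega_h$,

$$|e^{sL/h}-q_h(sL/h)|\le\sum_{n>1/h}\frac{(sC_1/h)^n}{n!}\le e^{-(1-esC_1)/h}.$$

Minkowski's inequality gives $\|q_h(sL/h)\|_{L^4}\le e^{sC_1/h}$. Hence, by Hölder's inequality,

$$\mathbb E\big[|q_h(sL/h)Q(U)|;\Omega_h^c\big]\le C_Q\,e^{-(c/2-sC_1)/h}.$$

The same bounds hold for $\bar L$. Choose $s_0$ so that both bounds decay exponentially, and so that Lemma A.1(3) applies for $|p|\le s_0/h$. Then (6) gives, for some $c'>0$,

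$$\mathbb E[e^{sL/h}Q(U);\Omega_h]-\mathbb E[e^{s\bar L/h}Q(\bar U);\Omega_h]=O(e^{-c'/h}).\tag{7}$$

**Step 3: the limit $h\to0$.** Normalise the two weights in (7) to obtain probability measures $\mathbb P_h$ and $\bar{\mathbb P}_h$. Since $L,\bar L\to0$ in probability and $\mathbb P(\Omega_h)\to1$, both normalising constants are at least $e^{-o(1/h)}$.

The weights depend only on the paths up to time $h$ and vanish off $\Omega_h$. By the Markov property, all moments at fixed times stay bounded under both measures. Applying (7) to $Q$ and to $1$ shows that the moments of $U$ under $\mathbb P_h$ and of $\bar U$ under $\bar{\mathbb P}_h$ differ by $o(1)$. So do their cumulants.

Each weight factors over the four copies. By Lemma A.3, the mixed cumulants of $Y^1$ under $\mathbb P_h$ and of $Y^3$ under $\bar{\mathbb P}_h$ differ by $o(1)$.

Let $\nu_h$ and $\bar\nu_h$ be the laws of the corresponding latent states at time $h$. Along a subsequence they converge to laws $\nu$ and $\bar\nu$ on the closed unit balls. For $t>h$ and on $\Omega_h$, we have $Y^1_t=Y'_{t-h}+O(h)$, where $Y'$ is built from the latent path restarted at time $h$. The same holds for $Y^3$. The Markov property and continuity of moments now give $\nu\approx\bar\nu$. Lemma A.4 supplies points

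$$x+\zeta\in\operatorname{supp}\nu,\qquad\bar x+\bar\zeta\in\operatorname{supp}\bar\nu,\qquad x+\zeta\approx\bar x+\bar\zeta.$$

**Step 4: locating the supports.** Put $\psi(z)=v\cdot z-\eta A(z)$. Up to a factor $e^{O(1)}$ coming from the filter, the weight of the first copy is

$$w=e^{s(\psi(Z_h)-\psi(x))/h}\,\mathbf 1_{\tau>h}.$$

Let $\omega=\liminf_{h\to0}h\log\mathbb Ew$. Lemma A.1(2) with $p=\zeta/(\Lambda h)$ gives, for $0<\delta<1$ and a constant $C'$ independent of $h$ and $\delta$,

$$\nu_h\big(B(x+\zeta,\delta)\big)\le\frac{C'}{\mathbb Ew}\exp\frac1h\Big(s\big(\psi(x+\zeta)-\psi(x)\big)-\frac{|\zeta|^2}{2\Lambda}+C'\delta\Big).$$

The left side has a positive lower limit along the subsequence. Letting $h\to0$ and then $\delta\to0$ yields

$$s\big(\psi(x+\zeta)-\psi(x)\big)-\frac{|\zeta|^2}{2\Lambda}\ge\omega.\tag{8}$$

The same argument applies to the barred model. There $\bar\omega\ge0$, because $\bar Z_h\to\bar x$ in probability and $\mathbb P(\bar\tau>h)\to1$. This proves (5).

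For (4) we need a better bound on $\omega$. By Cauchy–Schwarz,

$$\mathbb E\big[e^{sv\cdot(Z_h-x)/(2h)};\tau>h\big]^2\le\mathbb Ew\cdot\mathbb E\big[e^{s\eta\ell|Z_h-x|/h};\tau>h\big].$$

By Lemma A.1(3), the left side is at least a constant times $e^{\alpha s^2/(4h)}$. By Lemma A.1(2) and $|z|\le\sqrt D\max_d|z_d|$, the last factor is at most a constant times $e^{D\Lambda\eta^2\ell^2s^2/(2h)}$. Hence $\omega\ge\alpha s^2/8$, and (8) gives

$$v\cdot\zeta+\eta\ell|\zeta|\ge\frac{\alpha s}8+\frac{|\zeta|^2}{2\Lambda s}.$$

Since $\eta\ell|\zeta|\le|\zeta|^2/(4\Lambda s)+\Lambda\eta^2\ell^2s$ and $\Lambda\eta^2\ell^2\le\alpha/16$, inequality (4) follows. ∎

**Lemma A.6 (Every state has a match).** *If $x_0\approx\bar x_0$, then for every $y\in\mathbb R^D$ there is $\bar y$ with $y\approx\bar y$.*

*Proof.* Let $R_0=|x_0-y|$, and let $B$ be the closed ball of radius $R_0+1$ about $y$. Choose $\alpha>0$, $\Lambda$ and $\ell$ valid throughout $B$, and then $\eta>0$ with $D\Lambda\eta^2\ell^2\le\alpha/16$.

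Let $\bar\ell$ be a Lipschitz constant of $\bar g$. On the unit ball about any $z$ we may take $\bar\Lambda=2(\bar A(z)+\bar\ell^2)$. Define

$$V(z)=|z|+\eta\big(\bar A(z)+\bar\ell^2\big),\qquad K=B\cup\big\{V\le V(\bar x_0)\,e^{64R_0/(\alpha\eta)}\big\}.$$

The set $K$ is compact. Take $s_0$ from Lemma A.5.

Suppose $x_n\approx\bar x_n$ lie in $K$ and $R_n=|x_n-y|\le R_0$. If $R_n=0$ we are done. Otherwise apply Lemma A.5 with

$$v=\frac{y-x_n}{R_n},\qquad s_n=\min\Big(s_0,\frac{R_n}{2\Lambda}\Big),$$

and call the new pair $(x_{n+1},\bar x_{n+1})$. By (4),

$$R_{n+1}^2=R_n^2-2R_n\,v\cdot\zeta+|\zeta|^2\le R_n^2-\alpha R_ns_n/8.$$

Thus $R_{n+1}\le R_n-\alpha s_n/16$, and so $\sum_{m\le n}s_m\le16R_0/\alpha$. By (5),

$$V(\bar x_{n+1})-V(\bar x_n)\le2|\bar\zeta|-\frac{|\bar\zeta|^2}{2\bar\Lambda s_n}\le2\bar\Lambda s_n\le\frac{4s_n}\eta V(\bar x_n).$$

Together these bounds keep the new pair in $K$, so the construction continues.

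If it never stops, then $s_n\to0$, which forces $R_n\to0$. Any limit point $\bar y$ of $(\bar x_n)$ satisfies $y\approx\bar y$. ∎

### A.4 Structure identifiability for bounded initial states

It remains to read an edge from a matched pair.

**Lemma A.7 (Local test).** *Let $x\approx\bar x$, and let $(F,\bar F)$ be $(b_j,\bar b_j)$ or $(a_j,\bar a_j)$. If $F$ is differentiable at $x$ and $\bar F$ does not depend on $x_i$, then $\partial_iF(x)=0$.*

*Proof.* Fix $t<T$ and put $\Delta=Y_{t+\delta,j}-Y_{t,j}$. Conditioning on the past at time $t$ and using (3) gives, as $\delta\downarrow0$,

$$\delta^{-1}\operatorname{cum}(\Delta,Y_{t,i})\to\operatorname{Cov}(\beta_{t,j},Y_{t,i}),\qquad\delta^{-1}\operatorname{cum}(\Delta,\Delta,Y_{t,i})\to\operatorname{Cov}(a_j(Z_t),Y_{t,i}).$$

These cumulants are mixed, so each limit is the same in the two models.

Write $\tilde Z_t=x+\operatorname{diag}(g(x))W_t$. As $t\downarrow0$, in every $L^p$,

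$$Z_t=\tilde Z_t+O(t),\qquad Y_t=\tilde Z_t+O(t),\qquad\beta_{t,j}=b_j(\tilde Z_t)+O(t),\qquad a_j(Z_t)=a_j(\tilde Z_t)+O(t).$$

The relevant covariance is therefore $\operatorname{Cov}(F(\tilde Z_t),\tilde Z_{t,i})+O(t^{3/2})$. By dominated convergence, this equals $t\,a_i(x)\,\partial_iF(x)+o(t)$.

In the barred model the leading covariance is zero, because $\bar F$ ignores coordinate $i$ and the Brownian coordinates are independent. Since $a_i(x)>0$, the claim follows. ∎

**Proof of Theorem 4.1.** Lemma A.2 gives $\mu\approx\bar\mu$, and Lemma A.4 gives a matched pair of points. By Lemma A.6, every $x$ has a match.

Suppose $\bar F\in\{\bar b_j,\bar a_j\}$ does not depend on $x_i$. The corresponding $F$ is locally Lipschitz, so it is differentiable almost everywhere by Rademacher's theorem. Lemma A.7 gives $\partial_iF=0$ almost everywhere, and hence $F$ does not depend on $x_i$. Exchanging the models proves the converse. ∎

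### A.5 Structure identifiability for light tails

Now let $g$ and $\bar g$ be constant, and write $a=\operatorname{diag}(a_d)$. For $\xi\in\mathbb R^D$, form $\mu^\xi$ by reweighting $\mu$ with $e^{w_\xi}$, normalising, and translating by $a\xi$, where

$$w_\xi(x)=\int_0^1\xi\cdot b(x+ra\xi)\,dr.$$

The function $w_\xi$ is $C|\xi|$-Lipschitz. Define $\bar\mu^\xi$ using the barred coefficients.

**Lemma A.8 (Tilts and translations).** *Let $\mu\approx\bar\mu$ have all exponential moments. Then $\mu_v\approx\bar\mu_v$ and $\mu^\xi\approx\bar\mu^\xi$ for all $v,\xi$. If $\xi$ is parallel to $e_i$, then*

$$\int b_j\,d(\mu^\xi-\mu)=\int\bar b_j\,d(\bar\mu^\xi-\bar\mu).\tag{9}$$

*Proof.* Gronwall's inequality gives $\sup_t|Z_t|\le C(1+|Z_0|+\sup_t|W_t|)$. So $\kappa_\mu(u)=\log\mathbb Ee^{\langle u,Y\rangle}$ is finite and real analytic on each finite-dimensional space of arrays. With $H=\kappa_\mu-\bar\kappa_{\bar\mu}$, the relation $\mu\approx\bar\mu$ is therefore equivalent to

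$$H(u)=H(\pi_iu)+H(\pi_ju)-H(\pi_{ij}u)\quad\text{for all }u.\tag{10}$$

This says exactly that $H$ is a function of $\pi_iu$ plus a function of $\pi_ju$. The property survives translations of $u$, added constants and pointwise limits. Translating $u$ by $v$ at time $0$ gives $\mu_v\approx\bar\mu_v$.

Next define $u^h$ by

$$\langle u^h,Y\rangle=\frac{\xi\cdot(Y_h-Y_0)}h=\frac{\xi\cdot\operatorname{diag}(g)W_h}h+\frac1h\int_0^h\xi\cdot\beta_r\,dr.$$

By the Cameron–Martin theorem, the normalised exponential of the first term adds the drift $a\xi/h$ on $[0,h]$. Under this drift, pathwise as $h\to0$, we have $Z_{rh}\to Z_0+ra\xi$ uniformly in $r\in[0,1]$. The second term thus tends to $w_\xi(Z_0)$. At positive times, $Y$ tends to the process started from $Z_0+a\xi$.

The Gronwall bound holds uniformly in $h$. For $u$ supported at positive times, dominated convergence gives

$$\kappa_\mu(u+u^h)-\kappa_\mu(u^h)\to\kappa_{\mu^\xi}(u).$$

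The same holds for the barred model, so $\mu^\xi\approx\bar\mu^\xi$.

Finally, let $\xi$ be parallel to $e_i$ and let $u$ involve only coordinate $j$. Then (10) gives $H(u+u^h)-H(u^h)=H(u)$. Passing to the limit and differentiating at $u=0$ shows that $\mathbb EY_{t,j}-\mathbb E\bar Y_{t,j}$ is the same for the two pairs of initial laws. Differentiating in $t$ and letting $t\downarrow0$ gives (9). ∎

**Proof of Theorem 4.2.** Example 2 shows failure at $\rho=2$. For the positive claim we may assume $1\le\rho<2$. Lemma A.2 gives $\mu\approx\bar\mu$.

Fix $y\in\mathbb R^D$ and let $\lambda\to\infty$. Below, laws and centres may depend on $\lambda$, while constants do not. Say that a matched pair $(\nu,\bar\nu)$ with all exponential moments has *level $R$* if, for some $c>0$ and some centre $\bar y$,

$$\log\int e^{cR|x-y|}\,d\nu+\log\int e^{cR|x-\bar y|}\,d\bar\nu=O(R^2/\lambda^2).$$

The original pair has level $\lambda^q$ for any integer $q\ge2/(2-\rho)$. We show that a pair of level $R\ge\lambda^2$ yields one of level $r=R/\lambda$.

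Let $F(v)=\log\int e^{v\cdot(x-y)}d\nu$, and define $\bar F$ about $\bar y$. These functions are convex, vanish at zero and are $O(r^2)$ on $|v|\le cR$. Their gradients are thus $O(r/\lambda)$ on $|v|\le cR/2$.

Consider the nonnegative second differences $F(v+re_d)-2F(v)+F(v-re_d)$ on the centred cube of half-width $cR/(4\sqrt D)$. Integration in $v_d$ telescopes and gives $O(r^3/\lambda)$. Each average over the cube is therefore $O(r^2/\lambda^2)$. Hence there is one $v$ in the cube at which all these second differences, for both $F$ and $\bar F$, are $O(r^2/\lambda^2)$.

Let $m=y+\nabla F(v)$ be the mean of $\nu_v$. The $d$th second difference is the sum of the two numbers $\log\int e^{\pm r(x_d-m_d)}d\nu_v$, which are nonnegative by Jensen's inequality. Since $r\ge\lambda$,

$$\log\int e^{r|x-m|/\sqrt D}\,d\nu_v=O(r^2/\lambda^2).\tag{11}$$

The same holds for $\bar\nu_v$ about its mean $\bar m$.

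Take $\xi=a^{-1}(y-m)=O(r/\lambda)$. For large $\lambda$, both $w_\xi$ and $\bar w_\xi$ have Lipschitz constant at most $r/(2\sqrt D)$. By (11) and Jensen's inequality,

$$\int e^{r|x-m|/(2\sqrt D)}e^{w_\xi(x)-w_\xi(m)}\,d\nu_v\le e^{O(r^2/\lambda^2)},\qquad\int e^{w_\xi(x)-w_\xi(m)}\,d\nu_v\ge e^{-O(r^2/\lambda^2)},$$

and likewise with bars. By Lemma A.8, the pair $((\nu_v)^\xi,(\bar\nu_v)^\xi)$ is matched. It has level $r$, with centres $y$ and $\bar m+\bar a\xi$.

After $q-1$ steps we reach level $\lambda$. Both laws then have mean distance $o(1)$ from their centres, and this remains true after reweighting by $e^{w_\xi}$ or $e^{\bar w_\xi}$ for fixed $\xi$. Applying (9) with $\xi=se_i$ gives

$$b_j(y+sa_ie_i)-b_j(y)=\bar b_j(\bar y+s\bar a_ie_i)-\bar b_j(\bar y)+o(1).$$

If $\bar b_j$ does not depend on $x_i$, the left side vanishes for all $y$ and $s$. The converse follows by symmetry. Neither model has diffusion edges. ∎

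### A.6 Identifiability under white noise

**Proof of Proposition 4.3.** Let $\nu$ be the noise law, and let $m_\nu$ be its vector of lower coordinate medians. For $t\in[0,T]$, choose distinct $t_n\in\mathcal T$ tending to $t$. By the strong law and path continuity, the empirical law of $X_{t_1},\dots,X_{t_n}$ converges weakly, almost surely, to $\nu$ translated by $Z_t$.

Taking medians of the limit shows that $Z_t+m_\nu$ is a fixed measurable function of $X$. Hence $Z+m$ and $\bar Z$ have the same law, where $m=m_\nu-m_{\bar\nu}$.

Uniqueness of the semimartingale decomposition and of the quadratic variation gives $f(Z_t)=\bar f(Z_t+m)$ and $a(Z_t)=\bar a(Z_t+m)$ for all $t$, almost surely. A diffusion with locally bounded coefficients and locally uniformly nondegenerate diffusion charges every nonempty open set at positive times. This is the support theorem (Bass, 1998, Section I.8), applied up to exit from a large ball. By continuity, both identities hold on $\mathbb R^D$. ∎

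### A.7 Recovery of the true graph

**Proof of Theorem 4.4.** Write $\theta=(f,g,\mu,\gamma,k)$. Let $\chi(\theta)\in\{0,1\}^2$ record the drift and diffusion edges $i\to j$. Let $\Theta_n$ consist of the parameters such that:

- $f$, $g$ and each $k_d$ are $n$-Lipschitz and have norm at most $n$ at zero;
- $|g_d|\ge1/n$, $1/n\le|\gamma_d|\le n$ and $\operatorname{supp}\mu\subset[-n,n]^D$;
- each of $f_j,g_j$ either does not depend on $x_i$, or varies by at least $1/n$ on a segment in $[-n,n]^D$ parallel to $e_i$.

The true parameter $\theta^*$ lies in some $\Theta_n$. Under locally uniform convergence of functions and weak convergence of laws, Arzelà–Ascoli shows that $\Theta_n$ and the level sets of $\chi$ in it are compact. By Gronwall's inequality, the characteristic function $\varphi_\theta(u)$ of $SZ$ is continuous on $\Theta_n$.

Enumerate the finitely supported rational arrays on $\mathcal T$ as $u_1,u_2,\dots$, and define

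$$\begin{aligned}\mathcal D(\theta)=\sum_m2^{-m}\big|\,&\varphi_X(u_m)\varphi_X(\pi_{ij}u_m)\varphi_\theta(\pi_iu_m)\varphi_\theta(\pi_ju_m)\\&-\varphi_\theta(u_m)\varphi_\theta(\pi_{ij}u_m)\varphi_X(\pi_iu_m)\varphi_X(\pi_ju_m)\big|.\end{aligned}$$

This function is continuous on each $\Theta_n$, and Assumption 3 gives $\mathcal D(\theta^*)=0$. Conversely, if $\mathcal D(\theta)=0$, then $\mathcal R\varphi_\theta=\mathcal R\varphi_X=\mathcal R\varphi_{\theta^*}$ near zero. Lemma A.2 and the proof of Theorem 4.1 then give $\chi(\theta)=\chi(\theta^*)$.

Form $\mathcal D_N$ by keeping the arrays supported on observed times and replacing $\varphi_X$ by the empirical characteristic function. The estimator finds the least $n\le N$ with $\min_{\Theta_n}\mathcal D_N\le N^{-1/4}$. It returns the value of $\chi$ whose level set in $\Theta_n$ has the smallest minimum of $\mathcal D_N$. Ties, and the case where no such $n$ exists, are resolved by a fixed rule.

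Let $E_N$ be the sum over the retained arrays, with weights $2^{-m}$, of the four absolute empirical errors. Each error is an average of bounded, centred i.i.d. variables, so $\|E_N\|_{L^8}\le CN^{-1/2}$. By Borel–Cantelli, $E_N\le N^{-1/4}$ for all large $N$, almost surely. All characteristic functions have modulus at most one, so

$$\sup_\theta|\mathcal D_N-\mathcal D|\le E_N+o(1),\qquad\mathcal D_N\le E_N\ \text{ on }\{\mathcal D=0\}.$$

Let $n_0$ be the least $n$ for which $\Theta_n$ contains a zero of $\mathcal D$. By compactness, $\mathcal D$ is bounded away from zero on each $\Theta_n$ with $n<n_0$, and on $\Theta_{n_0}\cap\{\chi\ne\chi(\theta^*)\}$. Almost surely, the estimator therefore selects $n_0$ and returns $\chi(\theta^*)$ for all large $N$. ∎
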